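# Bertrand Menu Competition with a Small Menu Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima and Pakzad-Hurson (2025) show that core allocations have zero profit and full employment even when each firm's wages must be non-decreasing in productivity. We ask what remains of this if a firm changes its menu only for a gain larger than $\varepsilon$. With a fixed number $n\ge2$ of identical firms and a productivity density bounded above and away from zero, the largest total profit in the $\varepsilon$-core is of order $(\log 1/\varepsilon)^{-2(n-1)}$, and the largest loss of output is of order $(\log 1/\varepsilon)^{-2n}$. We find both leading constants when the density is Riemann integrable. With unconstrained wages, both quantities are $O(\varepsilon)$. The logarithmic rates also govern pure-strategy $\varepsilon$-equilibria if monotonicity applies only to wages paid. If it applies to all wage offers, the bound is again $O(\varepsilon)$.

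## 1 Introduction

Bertrand's argument tolerates small frictions. A firm that slightly outbids its rivals captures their entire profit, so if no firm can gain more than $\varepsilon$, then industry profit is at most of order $\varepsilon$. This is one reason zero profit is a credible approximation in markets where revising prices is not quite free.

Kojima and Pakzad-Hurson (2025), henceforth KP, extend Bertrand's conclusion to firms that must pay weakly higher wages to more productive workers. They show that core allocations are exactly those in which almost every worker is hired at her productivity. The same holds for equilibria, whether the constraint applies to offered or to accepted wages. Their argument is more delicate than Bertrand's. In two of its cases, the deviating firm acts on an interval of productivities supplied by a density theorem. The interval may be very short, and the gain may bear no evident relation to the profit at stake.

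In this paper, we ask how large that gain is. Equivalently, we suppose that a firm pays a menu cost $\varepsilon$ to change its workforce and wages, and we ask how much profit and unemployment can persist.

Our main result is that both can vanish logarithmically slowly. With two firms and a continuous, positive productivity density, the largest total profit in the $\varepsilon$-core is asymptotic to
$$
\frac{16\,E[v]}{(\log_2 1/\varepsilon)^2},
$$
where $E[v]$ is mean productivity. To halve this profit, one must replace $\varepsilon$ by $\varepsilon^{\sqrt2}$. We obtain the corresponding formula for every number of firms, along with one for the output lost to unemployment. Each additional firm removes two more powers of the logarithm, although the number of firms has no effect on wages in the exact core.

The reason is that underpaid workers at one firm can protect the profit of another. Suppose a firm pays a flat wage to a range of its own workers. To poach more productive workers from a rival at a lower wage, it must give up that range. The range can be sized so that the loss offsets almost all of the gain. A shorter range then offsets most of the remainder, and so on. Repeating this at every scale produces a wage schedule that resembles a Cantor staircase. We show that this construction is asymptotically optimal by an entropy inequality for the gaps between points on a line.

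Two comparisons locate the source of the slow rate. If firms need only pay equal wages to equally productive workers, the largest profit is of order $\varepsilon^{1-1/n}$. The logarithm therefore comes from linking different productivities. Moreover, the two non-cooperative games of KP behave differently once $\varepsilon>0$. A constraint on accepted wages yields exactly the $\varepsilon$-core, while a constraint on offers holds profit to $O(\varepsilon)$.

That small gains from deviating can support larger distortions is an idea of Radner (1980), Akerlof and Yellen (1985), and Mankiw (1985). Approximate cores go back to Shapley and Shubik (1966). The closest quantitative result we know is due to Baye and Morgan (2004), who construct mixed $\varepsilon$-equilibria of the single-product Bertrand game with profits that are a fractional power of $\varepsilon$. Other work relaxes Bertrand equilibrium through correlation or learning (Jann and Schottmüller, 2015; Maiti et al., 2026; Xu et al., 2026). Gentile Passaro et al. (2024) show that equal pay rules can make poaching costly, and we use an approximate version of their equal profit condition. Their rules support profit in the exact core, which the rule studied here does not. We know of no earlier rate for the model of KP.

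Section 2 states the model and the result. Section 3 gives the proof, and Section 4 gives the two comparisons. The longer estimates are in the Appendix.

## 2 Model and Result

We use the cooperative game of KP with firms $1,\dots,n$, where $n\ge2$. There is a unit mass of workers. Productivity $v\in[0,1]$ has a measurable density $f$ with $0<\underline f\le f\le\bar f<\infty$.

An *allocation* gives each firm $i$ a measurable hiring density $f_i\ge0$ and wage function $w_i\ge0$. It must satisfy *monotonicity*: $w_i$ is non-decreasing on $\{f_i>0\}$. The unemployed have density $f_0:=f-\sum_{i\ge1}f_i\ge0$ and wage $w_0:=0$. Let
$$
\pi_i:=\int_0^1[v-w_i(v)]f_i(v)\,dv .
$$
For $i\ge1$ this is firm $i$'s profit, and $\pi_0$ is the output lost to unemployment.

Firm $j$ can *attain* a monotone pair $(\tilde f,\tilde w)$ if, almost everywhere,
$$
\tilde f\le f_0+f_j\mathbf 1\{\tilde w\ge w_j\}+\sum_{i\ne0,j}f_i\mathbf 1\{\tilde w>w_i\}.
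$$
That is, it may hire the unemployed, retain workers whose wages it does not cut, and poach workers whose wages it raises. For $n=2$ this is equivalent to the four conditions in KP's definition of a block. An allocation is in the *$\varepsilon$-core* if no firm $j$ can attain a profit greater than $\pi_j+\varepsilon$.

Let $\Pi_n(\varepsilon)$ and $U_n(\varepsilon)$ be the suprema of $\sum_{j\ge1}\pi_j$ and of $\pi_0$ over the $\varepsilon$-core. Throughout, $\log$ has base 2 and $K:=\log(1/\varepsilon)$.

**Theorem 1.** *Fix $n$ and $f$. As $\varepsilon\to0$, we have $\Pi_n(\varepsilon)=\Theta(K^{-2(n-1)})$ and $U_n(\varepsilon)=\Theta(K^{-2n})$. If $f$ is Riemann integrable, then*
$$
\Pi_n(\varepsilon)\sim n\,\big((n-1)!\big)^2\,E[v]\left(\frac{8}{K^2}\right)^{n-1},
\qquad
U_n(\varepsilon)\sim (n!)^2\,E[v]\left(\frac{8}{K^2}\right)^{n}.
$$

## 3 Proof

The proof has two steps: a construction and a matching upper bound. Both use the functions
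$$
\lambda_k(u):=\frac{u^{2(k-1)}}{8^{k-1}((k-1)!)^2},\qquad\text{for which}\quad \lambda_1=1,\quad \big(\sqrt{\lambda_{k+1}}\big)'=\sqrt{\lambda_k/8}.
$$
Let $\underline E$ and $\overline E$ be the lower and upper Darboux integrals of $vf(v)$ on $[0,1]$. They lie in $[\underline f/2,\bar f/2]$, and both equal $E[v]$ if $f$ is Riemann integrable. Theorem 1 therefore follows from Propositions 1 and 2 below.

We first note that all firms face the same deviation problem. A *schedule* is a non-decreasing function $w:[0,1]\to[0,\infty)$. Given an allocation, we say that $w$ *collects*
$$
D(w):=\sum_{i=0}^n\int_0^1(v-w)^+\,\mathbf 1\{w\ge w_i\}\,f_i\,dv,
$$
and we let $M:=\sup_wD(w)$.

**Lemma 1.** *An allocation is in the $\varepsilon$-core if and only if $M\le\pi_j+\varepsilon$ for every firm $j$.*

*Proof.* Given a schedule $w$ and $\eta>0$, any firm can pay $w+\eta$ to the workers whose current wage is at most $w$ and whose productivity exceeds $w$. This earns at least $D(w)-\eta$. Conversely, given an attainable pair, let
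$$
w(v):=\min\big\{v,\ \sup\{\tilde w(u):u\le v,\ \tilde f(u)>0\}\big\},\qquad \sup\emptyset:=0. \tag{1}
$$
This schedule equals $\tilde w$ wherever $\tilde f>0$ and $\tilde w<v$. Hence the pair earns at most $D(w)$. ∎

### Step 1: Allocations That Are Hard to Block

**Proposition 1.** *As $\varepsilon\to0$, $\ \liminf\lambda_n(K)\Pi_n(\varepsilon)\ge n\underline E$ and $\liminf\lambda_{n+1}(K)U_n(\varepsilon)\ge\underline E$.*

The following example shows the basic device.

**Remark 1.** Let $n=2$ and $f=1$, and let $s>0$ be small. Firm 1 pays $\frac12$ to all workers in $J:=[\frac12,\frac12+\sqrt s)$. Firm 2 hires the next interval, of length $s$, at wage zero. Firm 1 hires everyone else at wage $v$. Then $\pi_1=s/2$ and $\pi_2=s/2+s^{3/2}+s^2/2$. A schedule that stays below $\frac12$ on $J$ collects nothing there. A schedule that reaches $\frac12$ on $J$ forgoes at least $s/2$ on firm 2's workers. Hence $M=\pi_2$. Profits are of order $s$, but no firm can gain more than $O(s^{3/2})$.

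We now iterate this device. We define *$k$-arrangements*, which assign all workers in an interval $I=[a,b)\subset[0,1]$ to firms $1,\dots,k$. Each arrangement has a *value* $V$.

In a 1-arrangement, firm 1 hires everyone. For some $a'\in[a,b]$, it pays $a$ on $[a,a')$ and $v$ on $[a',b)$. The value is its profit.

For $k\ge2$, we first define a *$k$-piece* on $[a,b)$ with *base* $c\le a$. A piece reserves a measure $\nu$ of workers for firm $k$ and assigns all others, with wages, to firms $1,\dots,k-1$. Its *mass* is the total mass of $\nu$, and its value is $V:=\int(v-c)\,d\nu$. Pieces are generated by finitely many uses of three rules.

1. *Leaf.* Firm 1 hires all unreserved workers at wage $v$, and either $\nu=0$ or $b-c\le\varepsilon$.
2. *Union.* Two pieces with the same base on adjacent intervals form a piece with that base.
3. *Guard.* Take a piece on $[a',b)$ with base $a$ and mass $s$, and a $(k-1)$-arrangement on $[a,a')$ with value $(a-c)s$. Together they form a piece on $[a,b)$ with base $c$. We call the arrangement a guard and say that it moves the base by $a-c$.

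A $k$-arrangement on $[a,b)$ is a $k$-piece with base $a$ in which firm $k$ hires the reserved workers at wage $a$.

Arrangements satisfy monotonicity. A firm $j\ge2$ hires only in $j$-arrangements, which occupy disjoint intervals, and it pays the left endpoint of each. Firm 1 pays $v$ except on disjoint intervals, where it pays the left endpoint. Note also that all wages in an arrangement on $[a,b)$ are at least $a$.

**Lemma 2.** *In a $k$-arrangement on $I$ with value $V$, every schedule collects at most $V$ from the workers in $I$. Each of the firms $1,\dots,k$ earns at least $V-\varepsilon\int_If$ there.*

*Proof.* The case $k=1$ is immediate. Let $k\ge2$ and assume the lemma for $k-1$. For a $k$-piece with base $c$, let $D^c(w)$ be the amount $w$ collects from the unreserved workers plus $\int(v-\max\{w,c\})^+d\nu$. We show that $D^c(w)\le V$ and that each of the firms $1,\dots,k-1$ earns at least $V-\varepsilon\int_If$.

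Both claims hold for a leaf, and both are preserved by unions. For a guard, let $V'$ be the value of the inner piece, so that $V=V'+(a-c)s$. The profit bounds add. For the bound on $D^c(w)$, there are two cases.

- Suppose $w<a$ throughout the guard. Then $w$ collects nothing there, and lowering the base from $a$ to $c$ raises the integral against $\nu$ by at most $(a-c)s$.
- Otherwise $w\ge a$ throughout the inner piece. Then lowering the base does not change the integral, and $w$ collects at most $(a-c)s$ from the guard.

In both cases $D^c(w)\le V$.

In an arrangement on $[a,b)$, a schedule collects from a reserved worker only if $w\ge a$. It therefore collects at most $D^a(w)$ in total. Firm $k$ earns exactly $V$. ∎

Guards take up room, and this limits the mass that can be reserved. The Appendix places one large guard near the middle of each interval, at every dyadic scale, and proves the following.

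**Lemma 3.** *For all $k,R\ge1$ and $\eta\in(0,1)$ there is $X_0$, independent of $f$ and $\varepsilon$, with the following property. Let $[a,b)$ have length $X\varepsilon$ with $X\ge X_0$. Cut it into $R$ equal cells, and suppose $f\ge h_r>0$ on the $r$th cell. Then $[a,b)$ carries a $k$-arrangement of every value between zero and*
$$
(1-\eta)\,\frac{(b-a)^2}{\lambda_k(\log X)}\sum_{r=1}^R\frac{r-1}{R^2}\,h_r .
$$

*Proof of Proposition 1.* Apply Lemma 3 to $[0,1)$, with $h_r$ the infimum of $f$ on cell $r$. Here $\log X=K$, and the sum tends to $\underline E$ as $R\to\infty$.

By Lemmas 1 and 2, an $n$-arrangement of value $V$ is in the $\varepsilon$-core and has total profit at least $n(V-\varepsilon)$. This gives the first bound.

For the second, take an $(n+1)$-arrangement of value $V$ and leave the workers of firm $n+1$ unemployed. Their wage was zero, so $D$ is unchanged. The resulting allocation is in the $\varepsilon$-core and has $\pi_0=V$. ∎

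### Step 2: A Matching Upper Bound

**Proposition 2.** *As $\varepsilon\to0$, $\ \limsup\lambda_n(K)\Pi_n(\varepsilon)\le n\overline E$ and $\limsup\lambda_{n+1}(K)U_n(\varepsilon)\le\overline E$.*

Fix an $\varepsilon$-core allocation. Since firms' wage functions may cross, we begin by sorting them. Choose schedules $\hat w_i\le v$ that equal $\min\{w_i,v\}$ on $\{f_i>0\}$, for example by formula (1). At each $v$, rank the firms by $\hat w_i(v)$, breaking ties by index. Let $W_k(v)$ be the $k$th highest of these wages, and let $g_k(v)$ be the hiring density of the firm ranked $k$th. Set $W_{n+1}:=0$ and $g_{n+1}:=f_0$.

Each $W_k$ is a schedule. We call the workers counted by $g_k$ *layer $k$*, and we call $v-W_k$ their *markdown*. Let $P_k:=\int(v-W_k)g_k$. Then $P_{n+1}=\pi_0$ and $\sum_{k=1}^nP_k\ge\sum_{j=1}^n\pi_j$. For $k\le n$, define
$$
\Delta_k(a,b):=\int_a^b(v-a)\,\mathbf 1\{W_{k+1}\le a\}\,g_{k+1}\,dv-\int_a^b(v-W_k)\,g_k\,dv .
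$$
This is the gain from replacing layer $k$ on $[a,b]$ by workers of layer $k+1$ hired at wage $a$. It adapts the deviation in Remark 1 of KP.

**Lemma 4.** *For $k=1,\dots,n$:*

*(a) $P_k\le M\le P_k+n\varepsilon$;*

*(b) $\int(v-W_k)g_{k+1}\le n\varepsilon$;*

*(c) $\sum_i\Delta_k(a_i,b_i)\le n\varepsilon$ for every finite family of disjoint intervals $[a_i,b_i]$.*

*Proof.* Truncating wages at $v$ does not affect $D$, so
$$D(w)=\sum_{k=1}^{n+1}\int(v-w)^+\mathbf 1\{w\ge W_k\}\,g_k .$$
In particular, $M\ge D(W_k)\ge P_k+\int(v-W_k)g_{k+1}$. Lemma 1 gives $\sum_{k=1}^n(M-P_k)\le n\varepsilon$, and every term is non-negative. This proves (a) and (b).

For (c), let $w:=\min\{W_k,a_i\}$ on each $[a_i,b_i]$ and $w:=W_k$ elsewhere. This is a schedule because $W_k(v)\le v<a_i$ to the left of $a_i$. It collects at least $P_k+\sum_i\Delta_k(a_i,b_i)$, so (c) follows from (a). ∎

We next discard a few workers so that these inequalities hold locally. Let $\delta:=2^{-\sqrt K}$ and $\tau:=\varepsilon\delta^{-n}$. Then $\delta$ vanishes faster than any power of $1/K$, while $\log(1/\tau)\sim K$.

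Let $\Gamma_1:=[0,1]$. For $k\le n$, let $\Gamma_{k+1}$ be the set of $z\in[0,1]$ such that

- **G1.** $z-W_k(z)\le\tau$;
- **G2.** $\Delta_k(z,b)\le\tau(b-z)$ for all $b\in(z,1]$;
- **G3.** $\int_{[z,b]\setminus\Gamma_k}g_k\le\delta(b-z)$ for all $b\in(z,1]$.

By continuity it suffices to check rational $b$, so these sets are measurable.

Let $e_k$ be the mass of layer $k$ outside $\Gamma_k$. By Lemma 4(b), the layer $k+1$ workers for whom G1 fails have mass at most $n\varepsilon/\tau=n\delta^n$. For G2 and G3, apply the Vitali covering lemma to the violating intervals. It yields a disjoint subfamily whose fivefold dilations cover all violating points. Hence G2 fails on a set of Lebesgue measure at most $5n\delta^n$, by Lemma 4(c), and G3 fails on a set of measure at most $5e_k/\delta$. Therefore
$$e_{k+1}\le n\delta^n+5\bar f\,(n\delta^n+e_k/\delta).$$
Since $e_1=0$, it follows that
$$
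e_k=O(\delta)\quad\text{for all }k\le n+1. \tag{2}
$$

Condition G1 says that the remaining workers of layer $k+1$ sit where $W_k$ almost equals productivity. Condition G2 says that the gaps between them must contain enough layer $k$ profit to deter poaching. The next lemma, which is the source of the constant 8, shows how much room this takes.

**Lemma 5.** *Fix $k\ge1$ and $\beta>0$. Let $C:[1,\infty)\to(0,\infty)$ be such that $C(x)/x$ is non-decreasing and $C(x)\sim\beta x^2/(2\lambda_k(\log x))$ as $x\to\infty$. Suppose that $z_1<\dots<z_N$ have gaps $x_m:=z_{m+1}-z_m\ge1$ and satisfy*
$$
\sum_{m=i}^j(z_m-z_i)\le\sum_{m=i}^{j-1}C(x_m)\qquad\text{for all }i<j. \tag{3}
$$
*Then $z_N-z_1\ge(1-o(1))\,N\lambda_{k+1}(\log N)/\beta$ as $N\to\infty$, uniformly over such configurations.*

Applying Lemma 5 one layer at a time gives a counterpart of Lemma 3.

**Lemma 6.** *For all $k\le n+1$, $R\ge1$ and $\eta>0$ there are $X_0$ and $\varepsilon_0>0$ such that the following holds for every $\varepsilon$-core allocation with $0<\varepsilon\le\varepsilon_0$. Let $[a,b]\subset[0,1]$ have length $X\tau$ with $X\ge X_0$, and suppose $W_k(a)\ge a-\tau$. Cut it into $R$ equal cells, and suppose $f\le h_r$ on the $r$th cell. Then*
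$$
\int_{[a,b]\cap\Gamma_k}(v-W_k)\,g_k\,dv\le(1+\eta)\,\frac{(b-a)^2}{\lambda_k(\log X)}\sum_{r=1}^R\frac{r}{R^2}\,h_r .
$$

*Proof of Proposition 2.* Apply Lemma 6 to $[0,1]$, with $h_r$ the supremum of $f$ on cell $r$. Here $\log X\sim K$, and the sum tends to $\overline E$ as $R\to\infty$. Together with (2), this gives $P_k\le(\overline E+o(1))/\lambda_k(K)$, uniformly over the $\varepsilon$-core. The case $k=n+1$ bounds $\pi_0$. The case $k=n$ bounds total profit, because Lemma 4(a) gives $\sum_{j\ge1}\pi_j\le nM\le nP_n+n^2\varepsilon$. ∎

## 4 Discussion

Theorem 1 describes a worst case, for fixed $n$ and small $\varepsilon$. It does not predict that firms will adopt the allocations of Step 1. It shows that small gains from blocking give only a weak guarantee of competitive wages. We close by identifying which features of the constraint are responsible.

**Weaker pay rules.** If wages can be set worker by worker, then any firm can attain $\sum_{j\ge1}\pi_j$, or $\pi_0$, up to an arbitrarily small amount. In the $\varepsilon$-core, total profit and lost output are then each at most $2\varepsilon$. Requiring equal pay for equal productivity slows the rate, but it remains a power of $\varepsilon$.

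**Proposition 3.** *Suppose that wages, both in allocations and in deviations, may be arbitrary non-negative measurable functions of productivity. Then the largest total profit in the $\varepsilon$-core is $\Theta(\varepsilon^{1-1/n})$.*

**Offered and accepted wages.** In the non-cooperative game of KP, there is a continuum of workers at each productivity. Firms simultaneously make measurable wage offers to sets of workers, and each worker accepts at most one. An *$\varepsilon$-equilibrium* is a pure strategy profile in which workers respond optimally to every profile of offers and no firm can gain more than $\varepsilon$ by deviating.

In KP's main specification, each firm's offers must be monotone. In a variant they discuss, only its accepted wages must be. We formalize the variant by giving payoff $-1$ to a firm whose accepted wages are not a non-decreasing function of productivity. As in KP, a non-measurable workforce also yields $-1$.

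**Proposition 4.** *Let $0\le\varepsilon<1$.*

*(a) If only accepted wages must be monotone, the $\varepsilon$-equilibrium allocations are exactly the $\varepsilon$-core allocations.*

*(b) If offers must be monotone, then in every $\varepsilon$-equilibrium each firm's profit and the lost output are at most $2n\varepsilon$.*

The difference lies in rejected offers. A firm that pays close to productivity would cut wages unless a rival matched them. In the allocations of Step 1, such a rival also employs more productive workers at far lower wages. It can do both only if its rejected offers are exempt from the rule. Thus two rules with the same exact equilibrium allocations give very different guarantees in the presence of a small friction.

## Appendix: Remaining Proofs

### Proof of Lemma 3

For $k=1$, the value varies continuously from $0$ to $\int_a^b(v-a)f$, which suffices. Assume the lemma for $k$. We prove it for $k+1$.

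On a region where $f\ge h$, we measure length in units of $\varepsilon$, mass in units of $h\varepsilon$, and value in units of $h\varepsilon^2$.

*The length of a guard.* There are numbers $\omega_q\sim\lambda_k(q)$, as $q\to\infty$, with the following property:
$$
\text{if }V\le q^{2k+1}4^q,\text{ any interval of length at least }\sqrt{2V\omega_q}\text{ carries a }k\text{-arrangement of value }V. \tag{4}
$$
For $k=1$, take $\omega_q=1$. For $k\ge2$, an arrangement can be extended to the right by a leaf with $\nu=0$, so it is enough to find one sufficient length for each $V$.

- If $V\le\frac12$, a single leaf of length $\sqrt{2V}$ suffices.
- If $V$ ranges over a bounded set, a fixed length suffices by the induction hypothesis.
- As $V\to\infty$, the induction hypothesis with $R$ large and $\eta$ small shows that length $(1+o(1))\sqrt{2V\lambda_k(\frac12\log V)}$ suffices.

Since $\lambda_k$ increases to infinity, these three facts give (4).

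*A recursive piece.* Fix $\gamma\in(0,1)$. For $\kappa\in(0,1]$, let
$$
s_q:=\kappa2^q,\qquad \ell_q:=(1+\gamma)s_q\lambda_{k+1}(q),\qquad t_q:=q^{-4/3}\ell_q,\qquad d_q:=\ell_{q+1}-2\ell_q-2t_q .
$$
Then $d_q\sim4k\ell_q/q$. Consider a guard that moves the base of a piece of mass at most $s_q$ by at most $x$, where $x=O(\ell_q)$. For large $q$ its value is within the range of (4). Since $\lambda_k(q)=8k^2\lambda_{k+1}(q)/q^2$, it fits in length
$$
\sqrt{2xs_q\omega_q}=(1+o(1))\,\frac{4k}{q}\sqrt{\frac{x\ell_q}{1+\gamma}} .
$$
Therefore, for large $q$ and uniformly in $\kappa$:

(i) if $x\le(1+o(1))\ell_q$, length $d_q$ suffices;

(ii) if $x=O(\ell_q/q)$, the required length is $O(q^{-3/2}\ell_q)$, so length $t_q$ suffices.

We claim that there are $q_0$ and $\kappa_0$ such that the following holds for $q\ge q_0$ and $\kappa\le\kappa_0$. Each interval of length $\ell_q$ in the region has a measure $\nu$ of mass $s_q$ such that, for every $\theta\in[0,1]$ and every base at most $t_q$ to its left, the interval carries a $(k+1)$-piece with that base and with reserved measure $\theta\nu$.

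For the step from $q$ to $q+1$, take an interval of length $\ell_{q+1}$ and a base $c$ at most $t_{q+1}$ to its left. Cut the interval into five consecutive parts of lengths
$$
t_q,\quad \ell_q,\quad d_q,\quad t_q,\quad \ell_q .
$$
On the second and fifth parts, place pieces given by the claim for $q$. Their bases are the left endpoints of the first and fourth parts, respectively. Now add three guards.

- A guard on the first part moves the first base to $c$. The distance is at most $t_{q+1}$, so (ii) applies.
- A guard on the fourth part moves the second base to the left endpoint of the third part. The distance is $d_q$, so (ii) applies.
- A guard on the third part moves that base on to $c$. The distance is at most $\ell_q+t_q+t_{q+1}$, so (i) applies.

The union is the required piece. This step works for all $q\ge q_0$, where $q_0$ does not depend on $\kappa$. We also take $q_0$ large enough that $s_{q_0}\le\ell_{q_0}$. Now choose $\kappa_0$ so that $\ell_{q_0}+t_{q_0}\le1$ for $\kappa\le\kappa_0$. The claim holds at $q_0$ by a single leaf with uniform $\nu$, and so it holds for all $q\ge q_0$.

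*Filling the cells.* Since $\ell_{q+1}/\ell_q\to2$, for large $X$ we can choose $q$ and $\kappa\in[\kappa_0/3,\kappa_0]$ with $\ell_q=(1-\gamma)X/R$. Then $q\sim\log X$.

In cell $r$, use the units given by $h=h_r$. Place, from left to right, a guard of length $\sqrt{2Xs_q\omega_q}=O(\ell_q/q)$, a guard of length $t_q$, and a piece from the claim. These fit in the cell for large $X$, and we fill the rest with a leaf having $\nu=0$. By (ii), the second guard can move the base to the left endpoint of the cell. The first guard moves it on to $a$, a distance of at most $X$.

The union over cells is a $(k+1)$-arrangement. In the original units, it reserves in cell $r$ a mass
$$
\theta\,\frac{1-\gamma}{1+\gamma}\cdot\frac{h_r(b-a)}{R\,\lambda_{k+1}(q)}
$$
of workers, each with $v-a\ge(r-1)(b-a)/R$. Its value is linear in $\theta$. Taking $\gamma$ small and $X$ large completes the induction. ∎

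### Proof of Lemma 5

Write $\lambda:=\lambda_k/\beta$.

*Merging the points.* Begin with $N$ one-point runs and close the gaps in increasing order of length. This builds the Cartesian tree of the gaps (Vuillemin, 1980). When gap $m$ joins a run $A$ to the run $B$ on its right, record
$$\rho_m:=|B|\,(\min B-\min A).$$
With $S(A):=\sum_{z\in A}(z-\min A)$, we have $S(A\cup B)=S(A)+S(B)+\rho_m$.

At every stage, the recorded numbers therefore sum to the total of $S$ over the current runs. By (3), this is at most the sum of $C(x_m)$ over the closed gaps. The weights $x_m/C(x_m)$ are positive and non-increasing in the order of closing. Summation by parts thus gives $\sum_m\rho_mx_m/C(x_m)\le\sum_mx_m$. Hence
$$
z_N-z_1\ge\sum_m\phi(\rho_m),\qquad\text{where}\quad\phi(\rho):=\frac12\inf_{x\ge1}\Big[x+\frac{\rho x}{C(x)}\Big]. \tag{5}
$$
Clearly $\phi\ge\frac12$. Moreover, as $\rho\to\infty$,
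$$
\phi(\rho)\ge(1-o(1))\sqrt{2\rho\,\lambda(\tfrac12\log\rho)} . \tag{6}
$$
To see this, let $x_*:=\sqrt\rho/\log\rho$. For $x\ge x_*$ we have $x/C(x)\ge(2-o(1))\lambda(\frac12\log\rho)/x$, and the arithmetic–geometric mean inequality applies. For $x<x_*$, the bracket in (5) is at least $\rho x_*/C(x_*)$, which is of larger order than the right side of (6).

*A comparison function.* Fix $\eta\in(0,\frac1{10})$ and let $\alpha:=(1-\eta)^24^{-2\eta}$. For a large constant $T$, define
$$
\chi(u):=\sqrt\eta+\alpha\int_0^u\sqrt{\frac{\lambda(t)}8}\,\frac t{t+T}\,dt,\qquad \Phi(y):=y\,\chi(\log y)^2 .
$$
Then $\chi^2$ is increasing and convex, $\Phi(1)=\eta$, and $\Phi(y)\sim\alpha^2y\lambda_{k+1}(\log y)/\beta$.

The derivative $\chi'(u)$ is a constant multiple of $u^k/(u+T)$. Thus $\chi'(t)\ge(t/u)^k\chi'(u)$ for $t\le u$, which gives $\chi'(u)/\chi(u)\le(k+1)/u$. Also, $\chi'/\chi\to0$ uniformly on bounded sets as $T\to\infty$. For large $T$ we therefore have $(\log\chi)'\le\eta$ everywhere.

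We claim that, for large $T$, all positive integers $y_0,y_1$ satisfy
$$
\Phi(y_0+y_1)-\Phi(y_0)-\Phi(y_1)\le(1-\eta)\,\phi(\rho)\qquad\text{whenever }\rho\ge y_1\max\{y_0,\Phi(y_0)\}. \tag{7}
$$
Let $y:=y_0+y_1$, $u:=\log y$, $p:=y_0/y$, and $\sigma:=4p(1-p)$. Let $H(p):=-p\log p-(1-p)\log(1-p)$. Topsøe (2001) proves that $H(p)\le\sigma^{1/\ln4}$, and so $H(p)\le\sigma^{0.7}$. By convexity of $\chi^2$, the left side of (7) is at most
$$
yH(p)\,(\chi^2)'(u)\le\alpha\,y\,\sigma^{0.7}\chi(u)\sqrt{\lambda(u)/2}. \tag{8}
$$

For the right side, note that $\rho\ge y_0y_1=y^2\sigma/4$ and $y_0y_1\ge y/2$. So for large $y$, (6) gives
$$
(1-\eta)\phi(\rho)\ge(1-\eta)^2\,y\sqrt{\sigma/2}\;\chi(\log y_0)\sqrt{\lambda\big(\tfrac12\log(y_0y_1)\big)} .
$$
Both $\log y_0$ and $\frac12\log(y_0y_1)$ lie within $\log(4/\sigma)$ of $u$, and the latter is at least $(u-1)/2$. For large $y$, we have $(\log\sqrt\lambda)'\le\eta$ on $[(u-1)/2,\infty)$. Replacing either argument by $u$ thus costs at most a factor $(\sigma/4)^\eta$. Hence
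$$
(1-\eta)\phi(\rho)\ge\alpha\,y\,\sigma^{1/2+2\eta}\chi(u)\sqrt{\lambda(u)/2}.
$$
Since $\sigma\le1$ and $\frac12+2\eta<0.7$, this is at least the bound in (8).

This proves (7) for all $y$ above a threshold that does not depend on $T$. For the finitely many remaining pairs, the left side of (7) tends to zero as $T\to\infty$, while the right side is at least $(1-\eta)/2$. The claim follows.

*Induction.* We show by induction on $N$ that $1+z_N-z_1\ge\Phi(N)$. This is clear for $N=1$. Every proper run $A$ also satisfies (3), so at each merger
$$\min B-\min A\ge1+\max A-\min A\ge\max\{|A|,\Phi(|A|)\}.$$
Thus (7) applies to every merger, and its left sides sum to $\Phi(N)-\eta N$. Using $1+z_N-z_1\ge N$ and (5), we obtain
$$
1+z_N-z_1\ge\eta N+(1-\eta)\sum_m\phi(\rho_m)\ge\Phi(N).
$$
Since $\alpha\to1$ as $\eta\to0$, the lemma follows. ∎

### Proof of Lemma 6

Because $W_k(a)\ge a-\tau$, markdowns in cell $r$ are at most $r(b-a)/R+\tau$. This proves the case $k=1$. Assume the lemma for some $k\le n$, and fix $\beta>1$.

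*Layer $k$ profit in a gap.* Let $z\in\Gamma_{k+1}$ and $z'=z+x\tau\le1$ with $x\ge1$, and suppose $f\le h$ on $[z,z']$. Note that $h\ge\underline f$ and $\log x\le K$. By G1, layer $k$ markdowns on $[z,z']$ are at most $(x+1)\tau$.

By G3, the workers outside $\Gamma_k$ contribute at most $2\delta x^2\tau^2$ to layer $k$ profit on this interval. By G1, the induction hypothesis applies to those in $\Gamma_k$. We use it with parameters $\eta',R'$ satisfying $(1+\eta')(1+1/R')<\beta$. Since $\delta\lambda_k(K)\to0$, there is $x_0$ such that, for small $\varepsilon$ and all $x\ge x_0$,
$$
\int_z^{z'}(v-W_k)g_k\le h\tau^2\,\frac{\beta x^2}{2\lambda_k(\log x)} .
$$
For $x\le x_0$, the integral is at most $h\tau^2x(x_0+1)$.

Enlarge $x_0$ so that $x/\lambda_k(\log x)$ increases on $[x_0,\infty)$. With $\bar x:=\max\{x,x_0\}$, let
$$
C(x):=x\Big[x_0+2+\frac1{\underline f}+\frac{\beta\bar x}{2\lambda_k(\log\bar x)}\Big].
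$$
This function meets the conditions of Lemma 5 and depends on neither $\varepsilon$ nor the allocation. For all $x\ge1$,
$$
\int_z^{z'}(v-W_k)g_k+(1+h)\,\tau\,(z'-z)\le h\tau^2C(x). \tag{9}
$$

*The density of layer $k+1$.* Let $[c,c']$ have length $Y\tau$, and suppose $f\le h$ on it. Let $\nu$ be layer $k+1$ restricted to $[c,c']\cap\Gamma_{k+1}\cap\{W_{k+1}\le c\}$. Write $|\nu|$ for its mass, and let $N:=\lfloor|\nu|/(\beta h\tau)\rfloor$.

For $m=1,\dots,N$, choose $z_m\in[c,c']\cap\Gamma_{k+1}$ with
$$
(m-1)\beta h\tau<\nu([c,z_m])<(m\beta-1)h\tau .
$$
This is possible because $\nu$ is atomless and carried by $\Gamma_{k+1}$. Each gap between consecutive points has $\nu$-mass at least $h\tau$, and hence length at least $\tau$. For $i<j$, condition G2 gives
$$
h\tau\sum_{m=i}^{j-1}(z_m-z_i)\le\int_{z_i}^{z_j}(v-z_i)\,d\nu\le\int_{z_i}^{z_j}(v-W_k)g_k+\tau(z_j-z_i).
$$
Add $h\tau(z_j-z_i)$ to both ends and apply (9) to each gap. This shows that the points $z_m/\tau$ satisfy (3).

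Lemma 5 now gives $Y\ge(1-o(1))N\lambda_{k+1}(\log N)/\beta$. As $Y\to\infty$, either $N\le Y/\lambda_{k+1}(\log Y)$ or $\log N\ge(1-o(1))\log Y$. In both cases $N\le(\beta+o(1))Y/\lambda_{k+1}(\log Y)$. For large $Y$, therefore,
$$
|\nu|\le(N+1)\beta h\tau\le\beta^3\,\frac{h\,(c'-c)}{\lambda_{k+1}(\log Y)} . \tag{10}
$$

*Layer $k+1$ profit.* Take $[a,b]$ as in the statement for $k+1$. Cut each cell into $\lceil(\log X)^{2k+1}\rceil$ equal parts, and write $Y\tau$ for their length. Then $\log Y\sim\log X$.

A layer $k+1$ worker in a part $[c,c']$ whose markdown exceeds $Y\tau$ has $W_{k+1}\le c$. By (10), such workers in $\Gamma_{k+1}$ contribute at most
$$
\sum_{r=1}^R\beta^3\,\frac{h_r(b-a)}{R\,\lambda_{k+1}(\log Y)}\Big[\frac{r(b-a)}R+\tau\Big].
$$
Those with markdown at most $Y\tau$ contribute at most $(b-a)^2(\log X)^{-2k-1}\sum_rh_r/R^2$, which is of smaller order. Taking $\beta$ close to 1 and $X$ large completes the induction. ∎

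### Proof of Proposition 3

Fix an $\varepsilon$-core allocation and a productivity $v$. Let $m_1\le\dots\le m_n$ be the numbers $(v-w_i(v))^+$. For $m>0$, let $Q(m)$ be the share of these workers who are employed at a markdown of at least $m$. Let $\rho=\rho(v):=\max_{m>0} mQ(m)$. A firm may now choose its wage separately at each $v$, so $\bar\rho:=\int\rho f\le\pi_j+\varepsilon$ for all $j$.

Profit per worker at $v$ is at most $\int_0^1Q(m)\,dm$. Suppose $\rho>0$, and let $m_k':=\max\{m_k,\rho\}$. The integral over $(0,m_1']$ is at most $\rho$: either $m_1'=\rho$, or $Q$ is constant there. On $(m_{k-1}',m_k']$, the function $Q$ is constant and at most $\rho/m_k'$. Since $m_1'/m_n'\ge\rho$, the arithmetic–geometric mean inequality gives
$$
\int_0^1Q\le\rho\Big[n-\sum_{k=2}^n\frac{m'_{k-1}}{m'_k}\Big]\le n\rho-(n-1)\rho^{n/(n-1)} .
$$
The resulting bound also holds if $\rho=0$. By Jensen's inequality,
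$$n(\bar\rho-\varepsilon)\le\sum_{j\ge1}\pi_j\le n\bar\rho-(n-1)\bar\rho^{\,n/(n-1)}.$$
Hence $\bar\rho\le(2\varepsilon)^{1-1/n}$, and total profit is at most $n(2\varepsilon)^{1-1/n}$.

For the lower bound, let $x:=\varepsilon^{1/n}<1$. Firm $k$ pays $(1-x^{n-k})v$. At each productivity, it hires a share $x^{k-1}-x^k$ if $k<n$ and a share $x^{n-1}$ if $k=n$. No deviation earns more than $x^{n-1}E[v]$, and each firm earns at least $(1-x)x^{n-1}E[v]$. The difference is at most $\varepsilon$. ∎

### Proof of Proposition 4

In either game, a firm can earn zero by making no offers. Since $\varepsilon<1$, every $\varepsilon$-equilibrium therefore induces a measurable and monotone allocation. Each worker's wage is at least as high as every offer she holds. The deviation in the proof of Lemma 1 is thus accepted by all who receive it, and it consists of monotone offers. So the allocation is in the $\varepsilon$-core.

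(a) Conversely, take an $\varepsilon$-core allocation and divide the workers of each productivity according to it. Let every firm offer each employed worker her allocated wage. Workers choose a best option, breaking ties in favor of their assigned outcome and then by index. A deviating firm must pay each worker it hires at least her allocated wage. If its accepted wages are monotone, then formula (1) shows that it earns at most $M$. By Lemma 1, the profile is an $\varepsilon$-equilibrium.

(b) Let $\hat w_i(v)$ be the minimum of $v$ and the supremum of firm $i$'s offers to productivities at most $v$. These schedules are an admissible choice in Step 2, and we define the layers from them.

Let firm $j$ deviate to the wage $\min\{\hat w_j,W_2\}+\eta$, making offers only where $\min\{\hat w_j,W_2\}<v$. At productivities where it is ranked first, it makes this offer to all workers. Elsewhere it makes the offer only to its own workers. These offers are monotone, and every recipient strictly prefers hers to all rival offers.

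Summing the $n$ incentive constraints and letting $\eta\to0$ gives
$$
\int(v-W_2)f+\sum_{k=2}^nP_k\le\sum_{j=1}^n\pi_j+n\varepsilon\le\sum_{k=1}^nP_k+n\varepsilon .
$$
Since $\int(v-W_2)f\ge P_1+P_2$, it follows that $P_2\le n\varepsilon$. Lemma 4(a) then gives $M\le2n\varepsilon$. Finally, $\pi_j\le D(\hat w_j)\le M$ and $\pi_0\le D(0)\le M$. ∎

## References

Akerlof, G. A., and J. L. Yellen (1985). Can small deviations from rationality make significant differences to economic equilibria? *American Economic Review* 75(4), 708–720.

Baye, M. R., and J. Morgan (2004). Price dispersion in the lab and on the Internet: Theory and evidence. *RAND Journal of Economics* 35(3), 449–466.

Gentile Passaro, D., F. Kojima, and B. Pakzad-Hurson (2024). Equal pay for similar work. arXiv:2306.17111.

Jann, O., and C. Schottmüller (2015). Correlated equilibria in homogeneous good Bertrand competition. *Journal of Mathematical Economics* 57, 31–37.

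Kojima, F., and B. Pakzad-Hurson (2025). Bertrand menu competition. arXiv:2504.16842.

Maiti, A., J. Liu, K. Jamieson, and L. J. Ratliff (2026). Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620.

Mankiw, N. G. (1985). Small menu costs and large business cycles: A macroeconomic model of monopoly. *Quarterly Journal of Economics* 100(2), 529–538.

Radner, R. (1980). Collusive behavior in noncooperative epsilon-equilibria of oligopolies with long but finite lives. *Journal of Economic Theory* 22(2), 136–154.

Shapley, L. S., and M. Shubik (1966). Quasi-cores in a monetary economy with nonconvex preferences. *Econometrica* 34(4), 805–827.

Topsøe, F. (2001). Bounds for entropy and divergence for distributions over a two-element set. *Journal of Inequalities in Pure and Applied Mathematics* 2(2), Article 25.

Vuillemin, J. (1980). A unifying look at data structures. *Communications of the ACM* 23(4), 229–239.

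Xu, Z., M. Zhang, and W. Zhao (2026). A note on market segmentation and Bertrand competition. arXiv:2608.07918.
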